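\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sC}{\mathcal{C}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\Prc}[1]{\mathbf{Pr}\left(#1\right)}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\roar}{\textsc{roar}}
\newcommand{\saer}{\textsc{saer}}
\newcommand{\raes}{\textsc{raes}}
\newcommand{\aug}{\textsc{Augment}}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\val}{val}

\title{\textbf{Parallel Load Balancing on Almost-Regular Client-Server Topologies in Sublogarithmic Time and Linear Work}}
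\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At most $n$ clients, each with at most $d=O(1)$ requests, are joined to at most $n$ servers by a bipartite graph. Every request has to be placed on an adjacent server. The graph is almost regular: client degrees are at least $\Delta$ and server degrees are at most $\rho\Delta$, for a constant $\rho$. For $\Delta=\Omega(\log^2 n)$, Clementi, Natale and Ziccardi showed that a threshold protocol achieves maximum load $O(d)$ in $O(\log n)$ rounds with $O(n)$ messages, w.h.p.

We give an anonymous protocol with $O(1)$-bit messages, in which the nodes know $d$, $\rho$ and $\Delta$. Once $\Delta$ exceeds a constant depending on $d$ and $\rho$, it achieves maximum load $\lfloor\rho d\rfloor+1$ and, w.h.p., sends $O(n)$ messages and completes in $O((\log\log n)^6)$ rounds. It may reassign requests along the way. If $\Delta\ge\log^{1+\varepsilon}n$ for a fixed $\varepsilon>0$, then w.h.p.\ it completes in $O(\log^* n)$ rounds and reassigns nothing. With unbounded messages and known $n$, the general time bound becomes $O(\log\log n)$, which is optimal on regular graphs of large constant degree.

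We also show that the original protocol, with a constant threshold, keeps its guarantees for $\Delta=\Omega(\log n)$ and can fail for $\Delta=o(\log n)$.
\end{abstract}

\section{Introduction}

\subsection{The Framework and the Algorithmic Goal}

In a constrained client-server system, a bipartite graph $G((\sC,\sS),E)$ tells which servers each client may use. Every client holds at most $d$ requests, also called \emph{balls}. The nodes are anonymous and communicate in synchronous rounds over the edges of $G$. They have to place all the balls so that no server gets many of them. A protocol is judged by its maximum load, its \emph{completion time}, and its \emph{work}, that is, the total number of messages.

Becchetti et al.\ \cite{BCNPT20} introduced the threshold protocol \raes$(c,d)$ and analyzed it on dense regular graphs. In every round, each unplaced ball is sent to a uniformly random neighbor. A server takes the whole batch of that round if its load stays at most $cd$, and refuses the whole batch otherwise. Clementi, Natale and Ziccardi \cite{CNZ20} studied the variant \saer$(c,d)$. Here a server that has \emph{received} more than $cd$ balls in total refuses the current batch and all later ones.

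The main theorem of \cite{CNZ20} concerns \emph{almost-regular} graphs, whose client degrees are at least $\Delta$ and whose server degrees are at most $\rho\Delta$, with $\rho$ constant. If $\Delta=\Omega(\log^2n)$ and $c$ is a large constant, then \saer\ completes in $O(\log n)$ rounds with $O(n)$ work, w.h.p.\footnote{As in \cite{CNZ20}, \emph{with high probability} (w.h.p.) means with probability $1-n^{-\Omega(1)}$.} The load guarantee is $cd$, with $c\ge32\rho$. The authors ask what happens at degree $o(\log^2n)$.

Our goal is to improve the degree requirement, the time and the load together, while keeping linear work, anonymous nodes and messages of constant size.

\subsection{Our Contribution}

We introduce the protocol \roar\ (\emph{Request, Offer And Repair}). The table compares our results with \cite{CNZ20}. In every row the work is $O(n)$, w.h.p. The constant $\Delta_0$ depends only on $d$ and $\rho$, and $\varepsilon>0$ is any constant.

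\begin{center}
\begin{tabular}{lllll}
\hline
 & Degree $\Delta$ & Load & Rounds & Message size\\
\hline
\saer, \cite{CNZ20} & $\Omega(\log^2n)$ & $O(d)$ & $O(\log n)$ & $O(1)$\\
\saer, Theorem \ref{thm:saer} & $\Omega(\log n)$ & $O(d)$ & $O(\log n)$ & $O(1)$\\
\roar, Theorem \ref{thm:main} & $\ge\log^{1+\varepsilon}n$ & $\lfloor\rho d\rfloor+1$ & $O(\log^*n)$ & $O(1)$\\
\roar, Theorem \ref{thm:main} & $\ge\Delta_0$ & $\lfloor\rho d\rfloor+1$ & $O((\log\log n)^6)$ & $O(1)$\\
Corollary \ref{cor:local} ($n$ known) & $\ge\Delta_0$ & $\lfloor\rho d\rfloor+1$ & $O(\log\log n)$ & unbounded\\
\hline
\end{tabular}
\end{center}

On regular graphs the load is $d+1$, one more than the trivial lower bound. For $\Delta<\Delta_0$, every assignment has load at most $\rho d\Delta_0$. So constant load with linear work is achievable in $O((\log\log n)^6)$ rounds at \emph{every} degree. At large constant degree, $\Omega(\log\log n)$ rounds are necessary (Proposition \ref{prop:lower}).

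\medskip\noindent\textbf{Algorithm Analysis: An Overview.}
We split each server into slots of capacity one. In the first stage, a slot picks at most one random phase, and offers itself only in that phase. The phases are arranged so that little capacity is wasted and the density of unplaced balls soon falls at tower speed.

On sparse graphs the first stage does fail in some places. A server cannot afford to test for this, since polling all neighbors would cost $\Omega(n\Delta)$ messages overall. We therefore let failures spread undetected. A counting argument shows that each one harms only $\Delta^{O(1)}$ balls, although its range of influence may contain $\Delta^{\Theta(\log^*\Delta)}$ of them.

The second stage repairs the damage without extra capacity. Around the failed balls we interpolate between the uniform fractional assignment and the assignment already found. This cuts out small instances that still have constant slack. These are too small for the usual randomized algorithms to succeed w.h.p.\ in the available time, and constant-size messages leave no time to exchange $\Theta(\log n)$-bit identifiers. We solve them deterministically and anonymously, by rounding a diffusion along alternating paths.

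\medskip\noindent\textbf{Remark.}
\roar\ asks more of the nodes than \saer\ does. They must know $d$, $\rho$ and $\Delta$, though not $n$; on regular graphs, knowing $d$ is enough. Its second stage is adaptive, lets servers send messages other than accept/reject, and may withdraw and move balls. Theorem \ref{thm:saer} concerns the unmodified protocols and needs none of this.

\subsection{Previous Work}

\noindent\textbf{Sequential Algorithms.}
The multiple-choice strategy of Azar et al.\ \cite{ABKU99} was extended to restricted topologies by Kenthapadi and Panigrahy \cite{KP06} and by Godfrey \cite{G08}. These algorithms place one ball at a time.

\smallskip\noindent\textbf{Parallel Algorithms on the Complete Bipartite Graph.}
The parallel model is due to Adler et al.\ \cite{ACMR98}. Lenzen and Wattenhofer \cite{LW11} place $n$ balls with load $2$ in $\log^*n+O(1)$ rounds and $O(n)$ messages. They also prove a lower bound of $(1-o(1))\log^*n$ rounds for symmetric algorithms with small load and $O(n)$ messages. We borrow from them the idea that the surviving balls can afford a tower-growing number of requests. Theorem \ref{thm:main} obtains the same load, and the same time and work up to constant factors, on all regular graphs of degree at least $\log^{1+\varepsilon}n$.

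\smallskip\noindent\textbf{Parallel Algorithms on Restricted Bipartite Graphs.}
The closest work is \cite{CNZ20}. Cruciani \cite{C26} recently analyzed \raes\ on irregular graphs of linear minimum degree. His Lemma 5.2 bounds the probability that a given set of requests is rejected, by exposing the other requests first and singling out half-full servers. We use this device in the proof of Theorem \ref{thm:saer}. On arbitrary graphs, Assadi, Bernstein and Langley \cite{ABL20} approximate the optimal load within a constant factor in $O(\log^5n)$ \textsc{congest} rounds.

\smallskip\noindent\textbf{Saturating Matchings.}
The case $d=1$, $\rho<1$ asks for a matching that covers the clients, also known as a \emph{hypergraph sinkless orientation}. Write $\delta$ for the minimum client degree and $r$ for the maximum server degree. In the \textsc{local} model, where messages are unbounded, Brandt et al.\ \cite{BMNSU25} give a deterministic $O(\log_{\delta/r}n)$-round algorithm for $\delta>r$, and faster randomized ones for $\delta\ge320r\log r$. Maus, Nolin and Schager \cite{MNS26} achieve $O(\log_x\log n)$ rounds for $\delta\ge2x\cdot10^{\log^*r}r$ and $x\ge2$. They also give algorithms with $O(\log n)$-bit messages. Corollary \ref{cor:local} obtains $O(\log\log n)$ rounds already for $\delta\ge(1+\varepsilon)r$, provided that $\delta$ exceeds a constant depending on $\varepsilon$. The recent $\mathrm{poly}(\log\log n)$-round algorithm of Flin et al.\ \cite{FGHMN26} for the Lov\'asz Local Lemma applies to related splitting problems. It too is a \textsc{local} algorithm.

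\smallskip\noindent\textbf{Techniques.}
The split into a random stage and a deterministic stage on small components is the shattering method \cite{B91,BEPS16}; see also \cite{GHMN26}. Our diffusion is a deterministic relative of the alternating random walk of \cite{GKK13}. Rounding one bit at a time follows \cite{C95,F20}, and we perform each rounding step with the classical auction of \cite{DGS86,B88}.

\section{The \roar\ Protocol and the Main Theorem}

\subsection{Preliminaries}

There are at most $n$ clients and at most $n$ servers. We write $N(v)$ for the neighborhood of $v$, and $\Delta_{\min}(\sC)$ and $\Delta_{\max}(\sS)$ for the minimum client degree and the maximum server degree. Nodes start together, have private random bits, and know only a local numbering of their links. A node may stay silent. The completion time is the first round after which all balls are placed, no ball moves and no message is sent. Logarithms are in base $2$, and hidden constants may depend on $d$ and $\rho$.

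We first turn the task into a matching problem. Each client keeps its first $\Delta$ links and ignores the others. Each server is split into $\ell=\lfloor\rho d\rfloor+1$ \emph{slots}. A ball is adjacent to all slots of the servers kept by its client. Put
\[
D=\ell\Delta,\qquad\theta=\rho d/\ell<1 .
\]
Every ball is adjacent to exactly $D$ slots, and every slot to at most $\theta D$ balls. It suffices to match every ball to a slot. A link of $G$ carries at most $d\ell$ ball-slot edges, so balls and slots can be simulated with constant overhead.

Two balls are at \emph{distance} $1$ if they are adjacent to a common slot. This defines a graph metric on the balls, in which at most $D^{2j}$ balls lie within distance $j$ of a given one. We assume throughout that $D$ is large in terms of $d$ and $\rho$. The exponent in $D^{1-o(1)}$ refers to $D\to\infty$.

\subsection{A Two-Stage Protocol for Load Balancing}

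Fix an integer $M\ge2$ such that $\gamma=1/M$ satisfies $(1+\gamma)^7\theta\le1$. Let $i_0$ be the least integer with $(1+\gamma)^{-i_0}\le\gamma/8$. Define $w_1=\theta$ and $w_{i+1}=w_i/g_i$, where
\begin{equation}\label{eq:schedule}
\begin{aligned}
&\lambda_i=\gamma, && g_i=1+\gamma &&\text{for } i\le i_0,\\
&\lambda_{i_0+1}=4,\quad\lambda_{i+1}=\lambda_ig_i/2, && g_i=\min\{e^{\lambda_i/2},\,D^{1/\log^*D}\} &&\text{for } i>i_0 .
\end{aligned}
\end{equation}
Let $I$ be the first index with $w_{I+1}D<1$. For $i\le I$, put
\[
\beta_i=(1+\gamma)^2\lambda_iw_i,\qquad\pi_i=(1+\gamma)^2\beta_i,\qquad q_i=\min\{1,\,M/(w_iD)\}.
\]
Informally, a slot should have at most $w_iD$ unplaced neighbors when phase $i$ starts, and a ball should survive that phase with probability at most $e^{-\lambda_i}$. Finally, let
\[
K=2M,\qquad\kappa=\frac{1+\gamma/2}{1+\gamma}<1,
\]
and let $\alpha=2^{-k_0}$ be the largest power of two not exceeding $1-\kappa$.

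\begin{algorithm}[H]
\caption{Protocol \roar$(d,\rho,\Delta)$}
\begin{algorithmic}[1]
\Statex \textsc{Stage I: Requests and offers}
\State Each slot independently draws at most one label: $(\mathrm{main},i)$ with probability $\pi_i$ and $(\mathrm{spare},i)$ with probability $\gamma\pi_i$, for $1\le i\le I$.
\State A slot labeled $(\mathrm{main},i)$ is one \emph{unit of phase $i$} of the \emph{main run}. A slot labeled $(\mathrm{spare},i)$ acts as $M$ separate units of phase $i$ of the \emph{spare run}. All balls start \emph{alive} in both runs.
\For{$i=1,\dots,I$, in the two runs independently}
\State Each alive ball requests each adjacent unit of phase $i$ independently with probability $q_i$.
\State Each requested unit makes an offer to one of its requesters, chosen uniformly.
\State A ball with offers confirms one of them and is no longer alive in this run.
\EndFor
\State A ball $b$ is placed on the slot $\mathrm{main}(b)$ that it confirmed in the main run, if any. It only records the slot $\mathrm{spare}(b)$ confirmed in the spare run. A ball still alive in some run has \emph{failed}.
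\Statex \textsc{Stage II: Repair}
\State The failed balls start a flooding up to distance $K$. A ball $b$ whose distance to the nearest failed ball is $h\le K$ becomes \emph{active} and sets $t_b=1-h/K$.
\For{$k=k_0,2k_0,4k_0,\dots$}
\State The active balls execute the procedure \aug$(k)$ of Subsection \ref{ssec:repair}, $k$ times.
\EndFor
\end{algorithmic}
\end{algorithm}

In Stage II, an active ball $b$ gives each adjacent slot $u$ the weight
\begin{equation}\label{eq:weights}
z_{bu}=\frac{t_b}{\theta D}+(1-t_b)\bigl(\ind{u=\mathrm{main}(b)}+\gamma\,\ind{u=\mathrm{spare}(b)}\bigr).
\end{equation}
For a failed ball, $t_b=1$ and the second term is absent. The \emph{repair graph} $F$ consists of the edges of positive weight. The procedure \aug\ uses only these edges.

\smallskip\noindent\textbf{Remarks.}
(i) The label probabilities sum to at most $1$, by Lemma \ref{lem:schedule}.
(ii) Balls do not know the labels. They toss a coin for every adjacent slot ($M$ coins in the spare run), and a slot ignores the requests that do not match its label. Ignored requests count towards the work.
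(iii) In the flooding, each ball and each slot forwards the signal at most once.
(iv) The last loop needs no stopping rule, because \aug\ is silent in a component of $F$ whose balls are all placed. If $n$ is known, the nodes can halt at the time given by Theorem \ref{thm:main}.

\subsection{Performance Analysis of \roar}

\begin{theorem}\label{thm:main}
For all constants $d\in\mathbb N$ and $\rho>0$ there is a constant $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$ be an integer, and let $G$ satisfy $\Delta_{\min}(\sC)\ge\Delta$ and $\Delta_{\max}(\sS)\le\rho\Delta$. Then \roar$(d,\rho,\Delta)$ uses $O(1)$-bit messages and always completes with maximum load at most $\lfloor\rho d\rfloor+1$. W.h.p., its work is $O(n)$ and its completion time is $O((\log\log n)^6)$.

If moreover $\Delta\ge\log^{1+\varepsilon}n$ for a constant $\varepsilon>0$, then w.h.p.\ the completion time is $O(\log^*n)$ and no ball is ever moved.
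\end{theorem}

Large messages allow a faster repair (Appendix \ref{app:local}).

\begin{cor}\label{cor:local}
Under the hypotheses of Theorem \ref{thm:main}, suppose that messages are unbounded and that the nodes also know $n$. Then load at most $\lfloor\rho d\rfloor+1$ can be achieved in $O(\log\log n)$ rounds with $O(n)$ work, w.h.p.
\end{cor}

The result on saturating matchings announced above is the case $d=1$, $\rho=1/(1+\varepsilon)$. On regular graphs of constant degree $\Delta\ge\max\{\Delta_0,d+2\}$, the time in Corollary \ref{cor:local} is optimal. This is the sinkless orientation lower bound of Brandt et al.\ \cite{BFH16}, which we adapt to our setting in Appendix \ref{app:local}.

\begin{prop}\label{prop:lower}
Fix $\Delta\ge3$. A protocol that w.h.p.\ achieves load less than $\Delta$ within $T(n)$ rounds on all $\Delta$-regular bipartite graphs has $T(n)=\Omega(\log\log n)$ for infinitely many $n$. This holds even with unbounded messages and known $n$.
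\end{prop}

Our last result determines the degree that \saer\ itself needs (Appendix \ref{app:saer}).

\begin{theorem}\label{thm:saer}
Let $d$ and $\rho$ be constants.
\begin{enumerate}
\item Let $\Delta_{\min}(\sC)\ge\Delta\ge1$, $\Delta_{\max}(\sS)\le\rho\Delta$ and $cd\ge128\,(4\rho d+9(\log n)/\Delta)+2$. With probability $1-O(n^{-2})$, each of \saer$(c,d)$ and \raes$(c,d)$ completes within $2\log n+1$ rounds with $O(n)$ work. In particular, a constant $c$ suffices for $\Delta=\Omega(\log n)$.
\item Let $c>0$ be a constant and $cd+2\le\Delta=o(\log n)$. For large $n$, there is a $\Delta$-regular graph with $n$ clients and $n$ servers on which, w.h.p., \saer$(c,d)$ never completes.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}

The proof rests on one lemma for each stage.

\begin{lemma}[Stage I: Little is left to repair]\label{lem:stageI}
Let $m_1,m_2,\dots$ be the numbers of balls in the components of $F$. W.h.p.,
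\[
m_jD\le\log^{O(1)}n\ \text{ for all } j,\qquad\text{and}\qquad\sum_j(m_jD)^2\le2dn .
\]
If $\Delta\ge\log^{1+\varepsilon}n$ for a constant $\varepsilon>0$, then w.h.p.\ no ball fails.
\end{lemma}

\begin{lemma}[Stage II: Repair is fast]\label{lem:stageII}
For every outcome of Stage I, Stage II never puts two balls on one slot. In a component of $F$ with $m$ balls, after $O(\log^6(mD))$ rounds all balls are placed, and no ball moves and no message is sent afterwards.
\end{lemma}

Lemma \ref{lem:stageII} shows that the protocol always completes with load at most $\ell$. Stage I takes $3I=O(\log^*n)$ rounds, by Lemma \ref{lem:schedule} below and $D\le\ell n$. By the two lemmas, Stage II takes $O((\log\log n)^6)$ rounds w.h.p. If no ball fails, it does nothing. This gives all claims of Theorem \ref{thm:main} except the bound on the work, which is proved in Subsection \ref{ssec:work}.

\subsection{Proof of Lemma \ref{lem:stageI}}

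The following properties of the sequences in \eqref{eq:schedule} are checked in Appendix \ref{app:schedule}.

\begin{lemma}\label{lem:schedule}
We have $I=O(\log^*D)$, $(1+\gamma)\sum_{i\le I}\pi_i\le1$ and $\sum_iw_i=O(1)$. Moreover, $\lambda_iw_i\ge2^{-O(\log^*D)}$ for $i\le I$, and $\lambda_i\ge4$ for $i>i_0$.
\end{lemma}

For the analysis only, we set aside the balls that may have been harmed by an unlikely event.

\begin{definition}\label{def:fault}
We define \emph{faults}, which are pairs $(b,i)$ of a ball and a time $0\le i\le I$. For each run separately, we also define sets of balls $X_i$ and $R_i$.

The pair $(b,0)$ is a fault if, for some $i$ and in some run, $b$ is adjacent to fewer than $(1+\gamma)\beta_iD$ units of phase $i$. Let $X_1$ be the set of these balls. Given $X_i$, let $R_i$ be the set of balls outside $X_i$ that are alive after $i-1$ phases. In phase $i$:
\begin{itemize}
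\item a slot is \emph{jammed} if it has more than $\gamma w_iD$ neighbors in $X_i$;
\item a ball of $R_i$ is \emph{blocked} if it is adjacent to more than $\gamma^2\beta_iD$ jammed slots;
\item a slot \emph{overflows} if more than $w_{i+1}D$ of its unblocked neighbors in $R_i$ stay alive;
\item $(b,i)$ is a fault if a slot adjacent to $b$ overflows in at least one of the two runs.
\end{itemize}
The set $X_{i+1}$ consists of $X_i$, the balls blocked in phase $i$, and the balls $b$ for which $(b,i)$ is a fault. A ball is \emph{stray} if it belongs to $X_{I+1}$ in some run.
\end{definition}

In each run, and for $1\le i\le I+1$,
\begin{equation}\label{eq:invariant}
\text{every slot has at most $w_iD$ neighbors in $R_i$.}
\end{equation}
For $i=1$ this is the degree bound. For the other indices, note that $R_{i+1}$ contains only unblocked survivors of $R_i$, and no neighbor of an overflowing slot. Since $w_{I+1}D<1$, we get $R_{I+1}=\emptyset$. Hence \emph{every failed ball is stray}.

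\medskip\noindent\textbf{Phase-By-Phase Analysis.}
By the \emph{history} of phase $i$ we mean the labels and all random choices of earlier phases. It determines $X_i$, $R_i$ and the blocked balls.

\begin{lemma}[One phase]\label{lem:phase}
Fix a run and a history of phase $i$. For every set $A$ of unblocked balls of $R_i$, the probability that all balls of $A$ stay alive in phase $i$ is at most $e^{-\lambda_i|A|}$.
\end{lemma}

\begin{proof}
For a unit $u$ of phase $i$, let $p_{ub}$ be the probability that it makes an offer to $b$. Suppose that the slot of $u$ is not jammed. By \eqref{eq:invariant}, it has $a\le(1+\gamma)w_iD$ alive neighbors. For each such neighbor $b$, Jensen's inequality and $1/q_i-1\le\gamma w_iD$ give
\[
p_{ub}=q_i\,\Ex{\frac1{1+\mathrm{Bin}(a-1,q_i)}}\ge\frac1{1/q_i+a-1}\ge\frac1{(1+\gamma)^2w_iD}.
\]
A ball $b\in A$ lies outside $X_1$, so it is adjacent to at least $(1+\gamma)\beta_iD$ units of phase $i$. At most $M\gamma^2\beta_iD=\gamma\beta_iD$ of them belong to jammed slots. Therefore $\sum_up_{ub}\ge\beta_i/((1+\gamma)^2w_i)=\lambda_i$.

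The offer of a unit depends only on its own choice and on the coins tossed for requests to it. So the offers of different units are independent. Since a unit makes at most one offer, the probability that $A$ gets none is
\[
\prod_u\Bigl(1-\sum_{b\in A}p_{ub}\Bigr)\le\exp\Bigl(-\sum_{b\in A}\sum_up_{ub}\Bigr)\le e^{-\lambda_i|A|}.\qedhere
\]
\end{proof}

Call a set of pairs $(b,i)$ \emph{spread} if any two of its pairs with the same time have their balls at distance more than $3$.

\begin{lemma}[Faults are rare]\label{lem:faults}
There is $p=\exp(-D^{1-o(1)})$ such that, for every fixed spread set $T$, all pairs of $T$ are faults with probability at most $p^{|T|}$.
\end{lemma}

\begin{proof}
The number of units of phase $i$ adjacent to a ball is distributed as $\mathrm{Bin}(D,\pi_i)$ in the main run, and as $M\cdot\mathrm{Bin}(D,\gamma\pi_i)$ in the spare run. Both have mean $(1+\gamma)^2\beta_iD$. By the Chernoff bound and Lemma \ref{lem:schedule}, $(b,0)$ is a fault with probability at most $2\sum_ie^{-\Omega(\beta_iD)}\le\exp(-D^{1-o(1)})$.

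Now fix $i\ge1$, a history of phase $i$, a run and a slot. The slot has at most $w_iD$ unblocked neighbors in $R_i$. By Lemma \ref{lem:phase}, we may apply Lemma \ref{lem:chernoff} to the number of those that stay alive.

If $i\le i_0$, we use $\mu=e^{-\gamma}w_iD=\Omega(D)$. The ratio $w_{i+1}D/\mu=e^\gamma/(1+\gamma)$ is a constant larger than $1$. So the slot overflows with probability $e^{-\Omega(D)}$.

If $i>i_0$, put $s=\lfloor w_{i+1}D\rfloor+1>w_iD/g_i$. Since $g_i\le e^{\lambda_i/2}$ and $\lambda_i\ge4$, the slot overflows with probability at most
\[
\bigl(e\,g_i\,e^{-\lambda_i}\bigr)^s\le e^{-\lambda_is/4}\le\exp\bigl(-\tfrac14\lambda_iw_iD^{1-1/\log^*D}\bigr)\le\exp(-D^{1-o(1)}).
\]
Take a union bound over $D$ slots and two runs. For a suitable $p=\exp(-D^{1-o(1)})$, every pair $(b,i)$ is then a fault with probability at most $p$, given any history.

A fault $(b,0)$ depends only on the labels of the slots adjacent to $b$. For $i\ge1$, attribute each request coin of phase $i$ to the slot that it addresses. Given the history, a fault $(b,i)$ depends only on the randomness of the slots adjacent to balls within distance $1$ of $b$. For balls at distance more than $3$, these sets of slots are disjoint. So the pairs of $T$ with the same time are faults independently, given the history. The claim follows by conditioning on the times $0,1,\dots,I$ in turn.
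\end{proof}

\noindent\textbf{Wrapping up: From Faults to Small Components.}
Let $Z$ be a maximal spread set of faults, chosen by a fixed rule. Every fault is within distance $3$ of a member of $Z$ with the same time. A ball blocked in phase $i$ is at distance $1$ from $X_i$, so every stray ball is within distance $I$ of a fault. Every active ball is within distance $K$ of a stray one. Hence all stray and all active balls are within distance $L=I+K+3$ of $Z$.

\emph{Link} two pairs if their balls are at distance at most $2L+1$. A \emph{cluster} is a connected component of $Z$ under these links. Its \emph{territory} is the set of balls within distance $L$ of it. Different territories are at distance at least $2$ from each other. In particular, the balls of a component of $F$ all lie in one territory.

\begin{lemma}[Faults do limited harm]\label{lem:harm}
The territory of a cluster of size $t$ contains at most $\Lambda t$ balls that are stray or active, where $\Lambda=2D^{2K+7}$.
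\end{lemma}

\begin{proof}
A fault in the territory is within distance $3$ of a member of $Z$ with the same time, and this member must belong to the given cluster. So the territory contains at most $tD^6$ faults.

Fix a run, and let $x_i$ be the number of balls of $X_i$ in the territory. Consider the jammed slots of phase $i$ that are adjacent to the territory. All their neighbors in $X_i$ lie in the territory, so there are at most $x_iD/(\gamma w_iD)$ such slots. By \eqref{eq:invariant}, each has at most $w_iD$ neighbors in $R_i$. The number of balls of the territory blocked in phase $i$ is thus at most
\[
\frac{x_i}{\gamma w_i}\cdot\frac{w_iD}{\gamma^2\beta_iD}=\frac{M^3x_i}{\beta_i}.
\]
The point is that $w_i$ cancels. If $f_i$ is the number of faults of time $i$ in the territory, then $x_1=f_0$ and $x_{i+1}\le(1+M^3/\beta_i)x_i+f_i$. By Lemma \ref{lem:schedule}, for large $D$,
\[
\prod_{i\le I}(1+M^3/\beta_i)\le2^{O((\log^*D)^2)}\le D .
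\]
Hence $x_{I+1}\le tD^7$, and the two runs give at most $2tD^7$ stray balls. Every stray or active ball of the territory is within distance $K$ of one of them. Indeed, a shortest path from an active ball to the nearest failed ball consists of active balls, so it stays in one territory.
\end{proof}

\begin{lemma}[Clusters are small and few]\label{lem:clusters}
If $\Delta\ge\log^{1+\varepsilon}n$ for a constant $\varepsilon>0$, or if $D>\log^2n$, then w.h.p.\ there is no fault. If $D\le\log^2n$, then w.h.p.\ every cluster $T$ has size at most $\tau=\lceil\ln n\rceil$, and $\sum_T(\Lambda D|T|)^2\le2dn$.
\end{lemma}

\begin{proof}
In the first case $p=n^{-\omega(1)}$, and a union bound over the at most $dn(I+1)$ pairs suffices.

Let $D\le\log^2n$, and put $\nu=(\Lambda D)^{-2}\ge\log^{-O(1)}n$. A pair is linked to at most $B=(I+1)D^{4L+2}=D^{O(\log^*D)}$ others. A connected set of $t$ pairs is the vertex set of a walk of length $2(t-1)$, so there are at most $dnB^{2t}$ such sets. Since $p=\exp(-D^{1-o(1)})$, we may take $\Delta_0$ so large that
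\[
e^3B^2p\le\nu/2 .
\]
Clusters are spread and connected. By Lemma \ref{lem:faults}, a cluster larger than $\tau$ exists with probability at most $dn\sum_{t>\tau}e^{-3t}=O(n^{-2})$.

Let $Y$ be the sum of $|T|^2$ over the clusters of size at most $\tau$. Let $\mathcal T$ be the family of all nonempty spread connected sets of size at most $\tau$. For $T\in\mathcal T$ of size $t$, put
\[
\psi(T)=e^{t^2/\tau}-1\le t^2e^t/\tau\le e^{3t}/\tau .
\]
Expanding the product of $1+\psi(T)$ over these clusters gives
\[
e^{Y/\tau}=\sum_{\mathcal U\subseteq\mathcal T}\ind{\text{every $T\in\mathcal U$ is a cluster}}\prod_{T\in\mathcal U}\psi(T).
\]
The indicator can be $1$ only if the members of $\mathcal U$ are disjoint and their union is spread. By Lemma \ref{lem:faults}, its expectation is therefore at most $\prod_{T\in\mathcal U}p^{|T|}$. Hence
\[
\Ex{e^{Y/\tau}}\le\prod_{T\in\mathcal T}\bigl(1+\psi(T)p^{|T|}\bigr)\le\exp\Bigl(\frac{dn}\tau\sum_{t\ge1}(e^3B^2p)^t\Bigr)\le e^{dn\nu/\tau}.
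\]
By Markov's inequality, $Y>2dn\nu$ has probability at most $e^{-dn\nu/\tau}=n^{-\omega(1)}$.
\end{proof}

Lemma \ref{lem:stageI} now follows. If there is no fault, then no ball fails and $F$ is empty. Otherwise we may assume $D\le\log^2n$. By Lemma \ref{lem:harm}, the components of $F$ in the territory of a cluster $T$ have at most $\Lambda|T|$ balls together. So Lemma \ref{lem:clusters} gives $m_jD\le\Lambda\tau D\le\log^{O(1)}n$ and $\sum_j(m_jD)^2\le2dn$, w.h.p.

\subsection{Proof of Lemma \ref{lem:stageII}}\label{ssec:repair}

This subsection is deterministic. Each active ball $b$ computes $P_{bu}=z_{bu}/\sum_{u'}z_{bu'}$ from \eqref{eq:weights}.

\begin{lemma}[The repair graph has slack]\label{lem:slack}
We have $\sum_uP_{bu}=1$ for every active ball $b$, and $\sum_bP_{bu}\le\kappa$ for every slot $u$. An active ball placed in Stage I is placed along an edge of $F$. No slot of $F$ is occupied by an inactive ball.
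\end{lemma}

\begin{proof}
Since $1/\theta\ge1+\gamma$, an active ball $b$ has
\[
\sum_uz_{bu}=t_b/\theta+(1-t_b)(1+\gamma)\ge1+\gamma .
\]
Let $t^+$ and $t^-$ be the largest and the smallest value of $t_b$ among the active neighbors of a slot $u$. These balls are within distance $1$ of each other, so $t^+-t^-\le1/K$. The slot has at most $\theta D$ neighbors. It is the main slot of at most one ball, or the spare slot of at most $M$ balls, and never both. Hence
\[
\sum_bz_{bu}\le t^++(1-t^-)\le1+\gamma/2 .
\]
This proves the claims on $P$. By \eqref{eq:weights}, the edge from $b$ to $\mathrm{main}(b)$ has positive weight.

Finally, let $z_{bu}>0$. If $t_b>0$, then all neighbors of $u$ are active. If $t_b=0$, then $u$ is occupied by $b$ or has a spare label, in which case it is empty.
\end{proof}

So we may ignore the inactive balls. Fix a component of $F$ with $m$ balls. The procedure \aug$(k)$ takes the current matching $Q$ of the component and returns a new one. Let $s$ be the number of balls that $Q$ leaves unplaced.

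A \emph{fractional matching} is a nonnegative vector $y$ on the edges of the component, whose sum at each ball and each slot is at most $1$. We measure it by
\[
\miss(y)=m-\sum_ey_e,\qquad\off(y)=\sum_{e\in Q}(1-y_e),\qquad\Phi(y)=4k\miss(y)+\off(y).
\]
All three quantities are nonnegative. Also, $\Phi(y)$ equals a constant minus $\sum_e\omega_ey_e$, where $\omega_e=4k+\ind{e\in Q}$.

\medskip\noindent\textbf{First Step of \aug$(k)$: Diffusion.}
Each unplaced ball starts with mass $\alpha$. The following is repeated $k$ times. A ball $b$ that holds mass $f$ sends $2^{-k}\lfloor2^kP_{bu}f\rfloor$ to each adjacent slot $u$ and discards the rest. An empty slot absorbs what it receives. An occupied slot hands it to its occupant. Zero amounts are not transmitted.

Let $\varphi_{bu}$ be the total mass sent from $b$ to $u$, and let $\varphi_u=\sum_b\varphi_{bu}$. Put
\[
y_{bu}=\varphi_{bu}+\ind{bu\in Q}\,(1-\varphi_u).
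\]
This is a multiple of $2^{-k}$, and both $b$ and $u$ know it.

\begin{lemma}\label{lem:diffusion}
The diffusion takes $O(k^2)$ rounds, and $y$ is a fractional matching. If $s\ge1$ and
\begin{equation}\label{eq:klarge}
m\alpha\kappa^k+kmD2^{-k}\le\alpha/4,
\end{equation}
then $\Phi(y)\le4ks(1-\alpha/2)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:slack} and induction, in repetition $j$ each slot receives mass at most $\alpha\kappa^j$, and each ball then holds at most this much. So every transmitted number has $k$ bits and takes $O(k)$ rounds to send. Moreover $\varphi_u\le\alpha\kappa/(1-\kappa)\le1$, which gives $y\ge0$.

The sum of $y$ is $1$ at an occupied slot and $\varphi_u\le1$ at an empty one. At an unplaced ball it is at most $\alpha$. A ball placed on $u$ sends at most the mass $\varphi_u$ that it gets, so its sum is at most $1$. Thus $y$ is a fractional matching. Summing over the slots shows that $\miss(y)$ equals $s$ minus the absorbed mass.

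The initial mass is $\alpha s$. At most $kmD2^{-k}$ of it is discarded, and at most $m\alpha\kappa^k$ is still held at the end. So \eqref{eq:klarge} and $s\ge1$ give $\miss(y)\le(1-3\alpha/4)s$. Each repetition moves mass at most $\alpha s$, so $\off(y)\le\sum_u\varphi_u\le k\alpha s$. The two bounds together give the claim.
\end{proof}

\noindent\textbf{Second Step of \aug$(k)$: Rounding.}
We use the following form of the auction algorithm, proved in Appendix \ref{app:tools}.

\begin{lemma}\label{lem:auction}
Let $E'$ be the edge set of a bipartite graph of maximum degree $2$ whose nodes know their side. Let the edges have weights $\omega_e\in[1,W]$, and let $0<\eta<1$. In $O(W^2/\eta^2)$ rounds, a deterministic anonymous protocol with $O(1)$-bit messages finds a matching $Q'$ with $\omega(Q')\ge\omega(E')/2-\eta|E'|$.
\end{lemma}

For $j=k,k-1,\dots,1$ we do the following. The entries of $y$ are multiples of $2^{-j}$; let $E_j$ be the set of edges where $2^jy_e$ is odd. Every ball and every slot groups its edges of $E_j$ into pairs, with at most one edge left alone, and simulates one node for each group. This makes $E_j$ a bipartite graph of maximum degree $2$. We apply Lemma \ref{lem:auction} to it, with the weights $\omega_e$ above, $W=4k+1$ and $\eta=\alpha/(18k)$. Then we add $2^{-j}$ to $y_e$ for $e\in Q'$, and subtract $2^{-j}$ from $y_e$ for $e\in E_j\setminus Q'$.

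At the end $y$ is integral, and its support replaces $Q$. The whole procedure runs on a fixed schedule of $O(k^5)$ rounds.

\begin{lemma}\label{lem:rounding}
\aug$(k)$ always returns a matching in $F$. If $s=0$, it sends no message and keeps $Q$. If \eqref{eq:klarge} holds, it leaves at most $(1-\alpha/4)s$ balls unplaced.
\end{lemma}

\begin{proof}
After step $j$, the entries of $y$ are nonnegative multiples of $2^{-j+1}$. The sum over a pair does not grow, since $Q'$ contains at most one of its edges. If a ball or slot has an edge left alone, then its sum was an odd multiple of $2^{-j}$, hence at most $1-2^{-j}$, and it grows by at most $2^{-j}$. So $y$ remains a fractional matching. If $s=0$, there is no mass and all sets $E_j$ are empty.

Let $s\ge1$ and assume \eqref{eq:klarge}. Suppose that $\Phi(y)\le4ks$ before step $j$. Every edge of $E_j$ has $2^{-j}\le y_e\le1-2^{-j}$, so
\[
2^{-j}|E_j|\le\sum_{e\in Q}(1-y_e)+\sum_{e\notin Q}y_e=2\off(y)+s-\miss(y)\le9ks .
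\]
Step $j$ therefore increases $\Phi$ by
\[
2^{-j}\bigl(\omega(E_j)-2\omega(Q')\bigr)\le2\eta\,2^{-j}|E_j|\le\alpha s .
\]
By Lemma \ref{lem:diffusion} and induction, $\Phi(y)\le4ks(1-\alpha/2)+k\alpha s=4ks(1-\alpha/4)$ throughout. The final number of unplaced balls is $\miss(y)\le\Phi(y)/(4k)$.
\end{proof}

There is a constant $C$ such that every $k\ge C\log(mD)$ satisfies both \eqref{eq:klarge} and $m(1-\alpha/4)^k<1$. Consider the first such $k$ in the loop of Stage II. Whatever matching the earlier iterations have left, $k$ executions of \aug$(k)$ place all balls of the component. The component is silent from then on. Since $k$ doubles in each iteration, this takes $O(k^6)=O(\log^6(mD))$ rounds in total. Lemma \ref{lem:stageII} is proved.

\subsection{The Work Complexity of \roar}\label{ssec:work}

In Stage II, the flooding costs $O(D^2)$ messages for each active ball. A component with $m$ balls has at most $mD$ edges. By Lemma \ref{lem:stageII}, its repair costs $O(mD\log^6(mD))=O((mD)^2)$ messages. By Lemma \ref{lem:stageI}, the total is $O(n)$ w.h.p.

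In Stage I, every offer and every confirmation can be charged to a request. A ball sends $O(ID)=O(D^2)$ requests in all. By Lemmas \ref{lem:harm} and \ref{lem:clusters}, the stray balls therefore send $O(n)$ requests w.h.p. It remains to count, in each run, the requests that the balls of $R_i$ send in phase $i$.

Let $w_*=w_{i_0+1}$, which is a constant. A ball of $R_i$ was an unblocked ball of $R_j$ that stayed alive, for every $j<i$. Moreover $e^{-\lambda_j}\le g_j^{-2}$ for $j>i_0$. So Lemma \ref{lem:phase} gives, for every fixed set $A$ of balls,
\begin{equation}\label{eq:survive}
\Prc{A\subseteq R_i}\le\prod_{j<i}e^{-\lambda_j|A|}\le(w_i/w_*)^{2|A|}.
\end{equation}
(For $i\le i_0+1$ the last expression is at least $1$.) By Lemma \ref{lem:chernoff}, $|R_i|=O(nw_i^2+\log n)$ with probability at least $1-n^{-2}$. Given the history, the number of requests sent by $R_i$ in phase $i$ is binomial, with mean at most $M^2|R_i|/w_i$. Hence, with probability $1-O(n^{-2})$, it is
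\[
O\bigl(nw_i+(\log n)/w_i\bigr).
\]
By Lemma \ref{lem:schedule}, these bounds sum to $O(n)$ over the phases with $w_i\ge n^{-2/3}$. Consider the first phase with $w_i<n^{-2/3}$, if there is one. By \eqref{eq:survive} and the union bound, $R_i$ is empty with probability $1-O(n^{-1/3})$, and then so are all later sets $R_j$. The work is therefore $O(n)$ w.h.p., which completes the proof of Theorem \ref{thm:main}.

\section{Conclusions and Future Work}

With a constant threshold, \saer\ needs logarithmic degree and no more. For the problem itself this is not a barrier. On almost-regular graphs, a large constant degree already allows load $\lfloor\rho d\rfloor+1$ with linear work and constant-size messages in $\mathrm{poly}(\log\log n)$ rounds.

We do not know whether constant-size messages allow $O(\log\log n)$ rounds, nor the optimal time when $\Delta$ grows but is $O(\log n)$. It would also be useful to avoid the knowledge of $\Delta$, and to obtain the same load and time for the degrees below $\Delta_0$.

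\begin{thebibliography}{99}

\bibitem{ACMR98} M. Adler, S. Chakrabarti, M. Mitzenmacher, and L. Rasmussen. Parallel randomized load balancing. \emph{Random Structures \& Algorithms}, 13(2), 1998.

\bibitem{ABL20} S. Assadi, A. Bernstein, and Z. Langley. Improved bounds for distributed load balancing. In \emph{DISC}, 2020. arXiv:2008.04148.

\bibitem{ABKU99} Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. Balanced allocations. \emph{SIAM J. Comput.}, 29(1), 1999.

\bibitem{BEPS16} L. Barenboim, M. Elkin, S. Pettie, and J. Schneider. The locality of distributed symmetry breaking. \emph{J. ACM}, 63(3), 2016.

\bibitem{BCNPT20} L. Becchetti, A. Clementi, E. Natale, F. Pasquale, and L. Trevisan. Finding a bounded-degree expander inside a dense one. In \emph{SODA}, 2020. arXiv:1811.10316.

\bibitem{B91} J. Beck. An algorithmic approach to the Lov\'asz local lemma. I. \emph{Random Structures \& Algorithms}, 2(4), 1991.

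\bibitem{B88} D. P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. \emph{Annals of Operations Research}, 14, 1988.

\bibitem{BFH16} S. Brandt, O. Fischer, J. Hirvonen, B. Keller, T. Lempi\"ainen, J. Rybicki, J. Suomela, and J. Uitto. A lower bound for the distributed Lov\'asz local lemma. In \emph{STOC}, 2016.

\bibitem{BMNSU25} S. Brandt, Y. Maus, A. Narayanan, F. Schager, and J. Uitto. On the locality of Hall's theorem. In \emph{SODA}, 2025. arXiv:2501.03649.

\bibitem{CNZ20} A. Clementi, E. Natale, and I. Ziccardi. Parallel load balancing on constrained client-server topologies. In \emph{SPAA}, 2020. Journal version in \emph{Theoretical Computer Science}, 2021. arXiv:2005.13583.

\bibitem{C95} E. Cohen. Approximate max-flow on small depth networks. \emph{SIAM J. Comput.}, 24(3), 1995.

\bibitem{C26} A. Cruciani. Extracting bounded-degree expanders from dense irregular hosts with near-uniform sampling. arXiv:2612.10999, 2026.

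\bibitem{DGS86} G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94(4), 1986.

\bibitem{ES63} P. Erd\H{o}s and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.

\bibitem{F20} M. Fischer. Improved deterministic distributed matching via rounding. \emph{Distributed Computing}, 33, 2020.

\bibitem{FGHMN26} M. Flin, M. Ghaffari, M. M. Halld\'orsson, Y. Maus, and A. Nolin. LOCAL LLL in $\mathrm{poly}(\log\log n)$ rounds. arXiv:2610.17133, 2026.

\bibitem{GHMN26} M. Ghaffari, M. M. Halld\'orsson, Y. Maus, and A. Nolin. Robust shattering arguments. arXiv:2606.27847, 2026.

\bibitem{G08} P. B. Godfrey. Balls and bins with structure: Balanced allocations on hypergraphs. In \emph{SODA}, 2008.

\bibitem{GKK13} A. Goel, M. Kapralov, and S. Khanna. Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. \emph{SIAM J. Comput.}, 42(3), 2013.

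\bibitem{KP06} K. Kenthapadi and R. Panigrahy. Balanced allocation on graphs. In \emph{SODA}, 2006.

\bibitem{LW11} C. Lenzen and R. Wattenhofer. Tight bounds for parallel randomized load balancing. In \emph{STOC}, 2011. arXiv:1102.5425.

\bibitem{MNS26} Y. Maus, A. Nolin, and F. Schager. Fast deterministic distributed degree splitting. arXiv:2604.00724, 2026.

\bibitem{PS97} A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds. \emph{SIAM J. Comput.}, 26(2), 1997.

\end{thebibliography}

\appendix

\section{Mathematical Tools}\label{app:tools}

The following tail bounds are standard; see \cite{PS97}.

\begin{lemma}\label{lem:chernoff}
Let $Y$ be a sum of $a$ indicator variables such that, for every $j$, any $j$ of them all equal $1$ with probability at most $q^j$. Let $\mu\ge aq$. For $z>1$, $t>0$ and integers $s\ge1$,
\[
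\Prc{Y\ge z\mu}\le e^{-(z\ln z-z+1)\mu},\qquad\Prc{Y\ge2\mu+t}\le2^{-t},\qquad\Prc{Y\ge s}\le(e\mu/s)^s .
\]
\end{lemma}

\begin{proof}
Expanding $z^Y$ as a product gives $\Ex{z^Y}\le\sum_j\binom aj(z-1)^jq^j\le e^{(z-1)\mu}$. Markov's inequality yields the first bound and, with $z=2$, the second. The third follows from $\Prc{Y\ge s}\le\binom asq^s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:auction}]
Ignore isolated nodes, and put $\xi=\eta/2$. Each right node $u$ has a price $p_u$, initially $0$. For a left node $b$, let $\val(b)=\max\{0,\max_u(\omega_{bu}-p_u)\}$. Call $b$ a \emph{bidder} if it is unmatched and $\val(b)>0$.

In one iteration, every bidder bids for a neighbor attaining $\val(b)$. A right node that receives bids releases its partner, if any, and matches itself to one of the bidders. It raises its price by $\xi$ and notifies its neighbors. Ties are broken by link numbers. An iteration takes two rounds of $O(1)$-bit messages. We run $T=\lceil4W^2/\xi^2\rceil$ iterations, and let $Q'$ be the final matching.

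Prices only grow, so a new bidder arises only when it is displaced by a successful one. Thus the number of bidders never grows. If $a$ bidders remain at the end, then every iteration raised at least $a/2$ prices, because degrees are at most $2$. A price is raised only while it is below $W$, hence at most $2W/\xi$ times. Therefore $Ta/2\le2W|E'|/\xi$, which gives $aW\le\xi|E'|$.

For $bu\in Q'$ we have $\val(b)+p_u\le\omega_{bu}+\xi$. This held just after $b$ won $u$, and since then $p_u$ has not changed and $\val(b)$ has not grown. Unmatched right nodes have price $0$. Unmatched left nodes have value $0$, except for the $a$ bidders, whose values are at most $W$. Every edge satisfies $\omega_{bu}\le\val(b)+p_u$. So every matching has weight at most
\[
\sum_b\val(b)+\sum_up_u\le\omega(Q')+\xi|E'|+aW\le\omega(Q')+\eta|E'| .
\]
Finally, $E'$ consists of paths and even cycles. It is thus a union of two matchings, one of which has weight at least $\omega(E')/2$.
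\end{proof}

\section{Proof of Lemma \ref{lem:schedule}}\label{app:schedule}

For large $D$ we have $D^{1/\log^*D}\ge2$. By induction, $\lambda_i\ge4$ and $g_i\ge2$ for $i>i_0$, and $\lambda_i$ is nondecreasing. All $g_i$ are at least $1+\gamma$, so $\sum_iw_i=O(1)$.

As long as $i>i_0$ and $g_i=e^{\lambda_i/2}$, we have $\lambda_{i+1}/2\ge e^{\lambda_i/2}$. So after $O(\log^*D)$ phases $g_i=D^{1/\log^*D}$, and it keeps this value. Another $\log^*D$ phases bring $w_i$ below $1/D$. Hence $I=O(\log^*D)$.

For $i\le i_0+1$, the product $\lambda_iw_i$ is a positive constant. For $i>i_0$ we have $\lambda_{i+1}w_{i+1}=\lambda_iw_i/2$. This gives $\lambda_iw_i\ge2^{-O(\log^*D)}$ for $i\le I$, and also
\[
\sum_i\lambda_iw_i\le\gamma\theta\sum_{j\ge0}(1+\gamma)^{-j}+8w_{i_0+1}\le(1+\gamma)\theta+\gamma\theta\le(1+\gamma)^2\theta .
\]
Since $\pi_i=(1+\gamma)^4\lambda_iw_i$, we get $(1+\gamma)\sum_i\pi_i\le(1+\gamma)^7\theta\le1$. \qed

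\section{Unbounded Messages}\label{app:local}

\begin{proof}[Proof of Corollary \ref{cor:local}]
We keep Stage I and the construction of $F$. We replace \aug\ by the Hall-graph method of Brandt et al.\ \cite{BMNSU25}. Their theorem is stated for a gap between the degrees of the two sides, which $F$ need not have, so we repeat the argument. In this proof, neighborhoods and distances between balls refer to $F$. By Lemma \ref{lem:slack}, $|N(Y)|\ge|Y|/\kappa$ for every set $Y$ of active balls.

Call a set $X$ of active balls \emph{closed} if it can be matched into slots all of whose neighbors lie in $X$. Take an ordered family of closed sets, each with such a matching, and let every ball in their union follow the first set that contains it. The result is a matching. Indeed, if two balls pick the same slot by following $X$ and $X'$, then both lie in $X\cap X'$, so they follow the same set, which is impossible. In particular, a union of closed sets is closed.

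Let $m^*=\log^{O(1)}n$ be the bound on the component sizes from Lemma \ref{lem:stageI}, and put $J=\lceil\log_{1/\kappa}m^*\rceil=O(\log\log n)$. For an active ball $b$, let $X_b$ be the union of all closed sets that lie within distance $J$ of $b$. We claim that $b\in X_b$.

Suppose not. Let $Y_j$ be the set of balls outside $X_b$ within distance $j$ of $b$. Since $|Y_0|=1$ and $|Y_J|\le m^*$, some $j<J$ has $|Y_{j+1}|\le|Y_j|/\kappa$. Then $U=N(Y_j)$ satisfies
\[
|N(U)\setminus X_b|\le|U| .
\]
Replace $U$ by a minimal nonempty subset with this property. Every slot of $U$ has a neighbor outside $X_b$, and every nonempty proper subset $U'$ of $U$ has $|N(U')\setminus X_b|>|U'|$. Hence $|N(U)\setminus X_b|=|U|$, and Hall's theorem gives a perfect matching between $U$ and $N(U)\setminus X_b$. The matching of $X_b$ avoids $U$, because the slots of $U$ have neighbors outside $X_b$. So $X_b\cup N(U)$ is a larger closed set within distance $J$ of $b$, a contradiction.

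The algorithm is now as follows. Active balls announce their edges of $F$. The balls and slots of $F$ draw identifiers from $\{1,\dots,n^4\}$, which are distinct w.h.p. They learn their neighborhoods of radius $O(J)$ in $F$ by flooding, sending a message only when they have something new. Each ball computes all sets $X_b$ that contain it, with a canonical matching for each. It follows the set whose center $b$ has the least identifier, and informs the slots concerned.

This takes $O(\log\log n)$ rounds. A component with $m$ balls has diameter $O(m)$, so each of its edges carries $O(m)$ messages. By Lemma \ref{lem:stageI}, the added work is $O(\sum_jm_j^2D)=O(n)$ w.h.p.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We use round elimination, as in \cite{BFH16}. For infinitely many $n$ there are $\Delta$-regular graphs with $n$ nodes and girth $\Omega(\log n)$ \cite{ES63}. Take the bipartite double cover of such a graph. We may assume that its girth exceeds $2T+2$, since otherwise $T=\Omega(\log n)$. Number the links of every node uniformly and independently.

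The \emph{$t$-view} of a node is its depth-$t$ tree, with the random bits of its nodes and the link numbers on its edges. A \emph{$t$-rule} for one side of the graph lets every node of that side select one incident edge, as a function of its $t$-view. Its \emph{error} is the probability that all edges of a given node of the other side are selected. This does not depend on the node.

Let each client select the edge that holds its first ball after round $T$, or its first link if that ball is unplaced. This is a $T$-rule with error $n^{-\Omega(1)}$.

A $t$-rule with $t\ge1$ and error $p$ yields a $(t-1)$-rule for the other side with error at most $p^{1/\Delta}$. To see this, let $u$ be a node of the other side. Let $p_j$ be the probability that its $j$-th edge is selected, given its $(t-1)$-view. These $\Delta$ events are conditionally independent, because they depend on disjoint unseen branches. So $\Ex{\prod_jp_j}=p$. Let $u$ select an edge that minimizes $p_j$. This edge is also selected by its other end with probability $\Ex{\min_jp_j}\le p^{1/\Delta}$, by Jensen's inequality. If the new rule selects all edges of a node $v$, then the edge that $v$ selects under the old rule is selected by both ends. The expected number of such nodes $v$ is thus at most $np^{1/\Delta}$, as required.

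A $0$-rule selects independent uniform edges, so its error is $\Delta^{-\Delta}$. Hence $\Delta^{-\Delta}\le n^{-\Omega(\Delta^{-T})}$, which gives $T=\Omega(\log\log n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:saer}: The Original Protocols}\label{app:saer}

\noindent\textbf{Logarithmic Degree Is Sufficient.}
We use only one property of the two protocols: a request is rejected in round $t$ only if its server has received more than $cd$ requests in rounds $1,\dots,t$. Put
\[
\mu=4\rho d+9(\log n)/\Delta,\qquad h=\lfloor cd/2\rfloor\ge64\mu .
\]
Let $\sE_t$ be the event that, for every client $v$, the servers of $N(v)$ receive at most $\mu|N(v)|$ requests in total in rounds $1,\dots,t$. These events are decreasing in $t$, and $\sE_0$ always holds.

Fix the first $t-1$ rounds and a set $A$ of unplaced balls. We claim that
\begin{equation}\label{eq:reject}
\Prc{\sE_t\text{ holds and all balls of $A$ are rejected in round $t$}}\le4^{-|A|}.
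\end{equation}
As in \cite[Lemma 5.2]{C26}, expose first the requests of round $t$ from outside $A$. Then expose those of $A$ one by one. Call a request of $A$, made by a client $v$, \emph{unlucky} if, just before it is exposed, $N(v)$ has received at most $\mu|N(v)|$ requests and its destination has received at least $h$. Whatever was exposed before, a request is unlucky with probability at most $\mu/h\le1/64$.

Suppose that the event in \eqref{eq:reject} holds. Every server hit by $A$ ends the round with more than $2h$ received requests, and those of $A$ come last. Each request of $A$ beyond position $h$ is unlucky. So at every server, and hence overall, at least half of the requests of $A$ are unlucky. This has probability at most $2^{|A|}64^{-|A|/2}=4^{-|A|}$, which proves \eqref{eq:reject}.

Let $J_b$ be the number of rounds $t$ in which ball $b$ is rejected and $\sE_t$ holds. These rounds form an initial segment. Given nonnegative integers $j_b$, apply \eqref{eq:reject} in each round $t$ to $\{b:j_b\ge t\}$. We get
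\[
\Prc{J_b\ge j_b\text{ for all }b}\le4^{-\sum_bj_b}.
\]
Summing over the possible values gives $\Ex{2^{\sum_{b\in A}J_b}}\le2^{|A|}$ for every fixed set $A$. Now use Markov's inequality and the union bound. With probability $1-O(n^{-2})$, every $J_b$ is at most $2\log n$, and
\begin{equation}\label{eq:lifetimes}
\sum_{b\in A}(J_b+1)\le2|A|+3\log n
\end{equation}
holds for the set of all balls and, for every server $u$, for the set $A_u$ of balls of the clients in $N(u)$. Note that $|A_u|\le\rho d\Delta$.

Call a request of round $t$ \emph{early} if $\sE_{t-1}$ holds. Ball $b$ makes at most $J_b+1$ early requests. Fix a client $v$, and let $Y_v$ be the number of early requests that land in $N(v)$. Let $C_v$ be the sum, over all early requests, of the conditional probability of landing in $N(v)$. By \eqref{eq:lifetimes},
\[
C_v\le\frac1\Delta\sum_{u\in N(v)}\sum_{b\in A_u}(J_b+1)\le|N(v)|\Bigl(2\rho d+\frac{3\log n}\Delta\Bigr).
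\]
When the requests are exposed one at a time, the running value of $2^{Y_v}e^{-C_v}$ is a nonnegative supermartingale, because $1+x\le e^x$. It starts at $1$, so it ever exceeds $n^3$ with probability at most $n^{-3}$. Hence, with probability $1-O(n^{-2})$, every client $v$ has
\[
Y_v\le2C_v+3\log n\le\mu|N(v)| .
\]
If $\sE_t$ failed for a first time $t$, then all requests up to round $t$ would be early, and this bound would be violated. So every $\sE_t$ holds, and $J_b$ counts all rejections of $b$. The completion time is thus at most $2\log n+1$, and the work is $O(n)$ by \eqref{eq:lifetimes}.

\medskip\noindent\textbf{Logarithmic Degree Is Necessary.}
Let $a_i=i+2\Delta i^2\le3\Delta^3$ for $1\le i\le\Delta$. Modulo $2\Delta$, the sum $a_i+a_j$ determines $i+j$. It then determines $i^2+j^2$, and so $\{i,j\}$. Hence the differences $a_i-a_j$ with $i\ne j$ are distinct and nonzero.

Index the clients and the servers by $\mathbb Z_n$, and join client $v$ to the servers $v+a_1,\dots,v+a_\Delta$. For large $n$ this graph is $\Delta$-regular. Give each client $d$ balls, and mark the clients $7\Delta^3s$ for $0\le s<\lfloor n/(7\Delta^3)\rfloor$. Consider the servers adjacent to marked clients. Each has $\Delta-1$ unmarked neighbors, and these sets of neighbors are pairwise disjoint.

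Let $r=\lfloor cd\rfloor+1\le\Delta-1$. In round $1$, such a server receives exactly $r$ of the first balls of its unmarked neighbors with probability
\[
\binom{\Delta-1}r\Delta^{-r}(1-1/\Delta)^{\Delta-1-r}\ge\sigma:=(2r)^{-r}/e .
\]
These events are independent. If the event occurs for all servers of a marked client, then they reject every request from round $1$ on, and the client never places a ball. This has probability at least $\sigma^\Delta=n^{-o(1)}$, independently for each of the $n^{1-o(1)}$ marked clients. So \saer$(c,d)$ completes with probability at most $\exp(-n^{1-o(1)})$. \qed

\end{document}
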